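\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of Large-Data Consistency\\ for the Stochastic Inverse Problem of Cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous cryo-electron microscopy (cryo-EM) seeks a probability distribution of molecular conformations from finitely many noisy images. Sanchez Espinosa, Thiede, and Yang used $\Gamma$-convergence to show that the minimum of the empirical reconstruction objective converges almost surely to the minimum of the population objective. We give a short, self-contained proof under the same hypotheses. At any level below the population minimum, a compact set of predictions is disjoint from a closed sublevel set of the discrepancy. The two sets are a positive distance apart, so the empirical objective cannot reach that level once the Wasserstein error of the data is smaller than this distance. The argument needs no $\Gamma$-convergence, no weak convergence of measures, and no sequence of empirical minimizers. Its only probabilistic input is the strong law of large numbers for real random variables.
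\end{abstract}

\noindent\textbf{Key words.} cryo-EM, stochastic inverse problem, consistency, Wasserstein distance, minimum distance estimation

\smallskip
\noindent\textbf{MSC codes.} 49J45, 49Q22, 60F15, 65M32

\section{Introduction}

A biomolecule usually occupies many conformations, and each cryo-EM image records a noisy projection of one of them from an unknown direction. The natural unknown is therefore a probability distribution over structures. Sanchez Espinosa, Thiede, and Yang~\cite{SETY} estimate this distribution by minimizing a discrepancy between the predicted and observed laws of the images. In practice the observed law is replaced by the empirical measure of $N$ images, which gives a discretize-then-optimize (DTO) scheme. Their main consistency result~\cite[Prop.~3.1]{SETY} states that the optimal value of this scheme converges almost surely to that of the original problem. Its proof combines Varadarajan's theorem on empirical measures~\cite{Varadarajan} with the fundamental theorem of $\Gamma$-convergence~\cite[Thm.~2.10]{Braides}.

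Results of this type belong to minimum distance estimation~\cite{Wolfowitz}. One line of work uses the triangle inequality to obtain uniform convergence of the objectives; see~\cite{Oates} for kernel discrepancies. This is very short when it applies, but it does not cover the discrepancies allowed in~\cite{SETY}. A second line uses epi-convergence, which is another name for $\Gamma$-convergence~\cite{Hess,KorfWets}. Its closest representative is the consistency theorem of Bernton, Jacob, Gerber, and Robert for minimum Wasserstein estimators~\cite[Thm.~2.1]{Bernton}. A third, deterministic line studies the semicontinuity of optimal values, beginning with Berge's theorem~\cite{Berge,FKZ}. For the effect of a fixed grid of conformations on likelihood-based cryo-EM methods, see~\cite{Mordant}.

We work directly with the optimal value, one level at a time. Both of our tools are known. The first, separating a compact set from a closed set, is the metric form of the tube-lemma argument behind Berge's theorem. The second is to compare a measure with its empirical version by rounding both to a finite set, as Boissard~\cite{Boissard} and Canas and Rosasco~\cite[Sec.~5.1]{CanasRosasco} do to obtain rates. We observe that the crudest versions of these two tools already give the whole theorem.

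Our contribution has three parts. First, we prove~\cite[Prop.~3.1]{SETY} in full, including the existence of minimizers, from the scalar strong law and elementary facts about integrals and compact sets. Second, we show that the same two steps give convergence of approximate minimizers and recover the particle limit of~\cite{SETY}. Third, we show by an example that the theorem implies a strong law in the Wasserstein metric. For this reason we prove that law here instead of citing it.

Section~\ref{sec:setting} sets up the variational problems. Section~\ref{sec:limit} contains the proof, compares it with earlier arguments, and draws the consequences. The example is in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} closes with a discussion.

\section{The Stochastic Inverse Problem}\label{sec:setting}

\subsection{The Random Forward Operator}

\begin{definition}\emph{(Quadratic Wasserstein metric).}
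For a complete separable metric space $(X,d)$, let $\cP(X)$ be the set of Borel probability measures and $\cP_2(X)$ the subset with finite second moment. The latter carries the metric
\[
W_2(\mu,\eta)=\inf\Big(\mathbb{E}\,d(x,x')^2\Big)^{1/2},
\]
where the infimum runs over all couplings, that is, random pairs with $x\sim\mu$ and $x'\sim\eta$.
\end{definition}

In the imaging model of~\cite{SETY}, a structure $\theta\in\Theta$ produces the image
\begin{equation}\label{eq:model}
T(\theta,\omega)=H^{\omega_r}\theta+\omega_n\in Y=\RR^{d_y}.
\end{equation}
Here $\omega_n\sim\mathcal N(0,\sigma^2I)$, and the random linear map $H^{\omega_r}$ describes rotation, projection, and blurring. Its norm is bounded by a constant $L$. The forward operator $F$ sends $\rho$ to the law of $T(\theta,\omega)$, where $\theta\sim\rho$ is independent of $\omega=(\omega_n,\omega_r)$.

Since $|T(\theta,\omega)|\le L\|\theta\|+|\omega_n|$, the operator $F$ maps $\cP_2(\Theta)$ into $\cP_2(Y)$. Imaging both members of a coupled pair with the same $\omega$ gives $|T(\theta,\omega)-T(\theta',\omega)|\le L\|\theta-\theta'\|$, and hence
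\[
W_2(F(\rho),F(\rho'))\le L\,W_2(\rho,\rho').
\]
We need only continuity. Throughout Section~\ref{sec:limit}, $\Theta$ and $Y$ may be any complete separable metric spaces, and $F:\cP_2(\Theta)\to\cP_2(Y)$ may be any continuous map.

\subsection{The Population and Empirical Problems}

Let $\nu\in\cP_2(Y)$ be the law of the observed images, written $\rho_y^\delta$ in~\cite{SETY}. It need not lie in the range of $F$. Let $y_1,y_2,\ldots$ be independent samples from $\nu$, and put $\nu_N=\frac1N\sum_{i=1}^N\delta_{y_i}$. For a nonempty search domain $\Omega\subset\cP_2(\Theta)$ and a discrepancy $D:\cP_2(Y)\times\cP_2(Y)\to[-\infty,\infty]$, define
\begin{align*}
E(\rho)&=D(F(\rho),\nu), & m&=\inf_{\rho\in\Omega}E(\rho),\\
E_N(\rho)&=D(F(\rho),\nu_N), & m_N&=\inf_{\rho\in\Omega}E_N(\rho).
\end{align*}
Finite second moments are implicit in~\cite{SETY}, where $W_2$ is defined only for such measures. On pairs of measures we use the sum of the two $W_2$ distances.

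\section{Large Data Limit by Separation}\label{sec:limit}

We use two elementary facts about metric spaces.
\begin{itemize}
\item[(C1)] A lower semicontinuous function on a nonempty compact set attains its infimum.
\item[(C2)] If a compact set and a closed set are disjoint, there is $r>0$ such that every point of one is at distance at least $r$ from every point of the other.
\end{itemize}
The second is (C1) applied to the distance from the closed set, and it is vacuous if either set is empty.

\subsection{Convergence of the Data}

The following lemma is well known.

\begin{lemma}\label{lem:data}
Let $(X,d)$ be a complete separable metric space, let $\nu\in\cP_2(X)$, and let $\nu_N$ be the empirical measures of an i.i.d.\ sequence with law $\nu$. Then $W_2(\nu_N,\nu)\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and a dense sequence $z_1,z_2,\ldots$ in $X$. Let $Q$ send each point to the nearest of $z_1,\ldots,z_k$, with ties going to the lowest index. As $k$ grows, $d(x,Qx)^2$ decreases to $0$ and is dominated by $d(x,z_1)^2$. We can therefore fix $k$ with $\int d(x,Qx)^2\,d\nu\le\epsilon^2$. Put $V_j=Q^{-1}(z_j)$ and $\Delta=\max_{i,j\le k}d(z_i,z_j)$.

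Transport $\nu_N$ to its push-forward $Q_\#\nu_N$, then to $Q_\#\nu$, and then to $\nu$. In the first and last moves, couple $x$ with $Qx$. In the middle move, leave the common mass in place and move the rest a distance at most $\Delta$. This gives
\begin{equation}\label{eq:round}
W_2(\nu_N,\nu)\le\Big(\int d(x,Qx)^2\,d\nu_N\Big)^{1/2}
+\Delta\Big(\sum_{j=1}^k|\nu_N(V_j)-\nu(V_j)|\Big)^{1/2}+\epsilon .
\end{equation}
By the strong law for the $k+1$ sample averages on the right, $\limsup_N W_2(\nu_N,\nu)\le2\epsilon$ almost surely. Now take $\epsilon=1,\frac12,\frac13,\ldots$.
\end{proof}

\subsection{Convergence of the Optimal Values}

We read the hypotheses of~\cite{SETY} in their weakest sense. The compact sets in \textbf{A2} may depend on the sample, and the exceptional null sets in \textbf{A2} and \textbf{A3} may depend on $\lambda$ and $\rho$.

\begin{theorem}[{\cite[Prop.~3.1]{SETY}}]\label{thm:main}
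Suppose that the following hold.
\begin{enumerate}
\item[\textbf{A1}] $D$ is lower semicontinuous on $\cP_2(Y)\times\cP_2(Y)$.
\item[\textbf{A2}] For each $\lambda\in\RR$, almost surely some compact set $K_\lambda\subset\Omega$ contains $\{\rho\in\Omega:E_N(\rho)\le\lambda\}$ for every $N$.
\item[\textbf{A3}] For each $\rho\in\Omega$, almost surely $E_N(\rho)\to E(\rho)$.
\end{enumerate}
Then, almost surely, $E$ and all the $E_N$ attain their infima on $\Omega$, and
\[
\lim_{N\to\infty}\ \min_{\rho\in\Omega}E_N(\rho)=\min_{\rho\in\Omega}E(\rho).
\]
\end{theorem}

\begin{proof}
All levels $\lambda,\lambda'$ in this proof are rational. For each $\lambda>m$, choose a nonrandom $\rho_\lambda\in\Omega$ with $E(\rho_\lambda)<\lambda$. After discarding countably many null sets, we may assume that $W_2(\nu_N,\nu)\to0$ (Lemma~\ref{lem:data}), that every $K_\lambda$ exists, and that \textbf{A3} holds at every $\rho_\lambda$.

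\emph{Levels $\lambda>m$.} By \textbf{A3}, $m_N\le E_N(\rho_\lambda)<\lambda$ for all large $N$.

\emph{Levels $\lambda<m$.} The set $F(K_\lambda)\times\{\nu\}$ is compact, and $D\ge m>\lambda$ on it. It is therefore disjoint from $\{D\le\lambda\}$, which is closed by \textbf{A1}. Let $r>0$ be given by (C2). If $\rho\in\Omega$ and $E_N(\rho)\le\lambda$, then $(F(\rho),\nu)$ lies in the first set by \textbf{A2}, while $(F(\rho),\nu_N)$ lies in the second. The distance between these two pairs is $W_2(\nu_N,\nu)$. Thus
\begin{equation}\label{eq:key}
W_2(\nu_N,\nu)<r\quad\Longrightarrow\quad E_N>\lambda\ \text{ on }\Omega ,
\end{equation}
and $m_N\ge\lambda$ for all large $N$. The two cases together give $m_N\to m$.

\emph{Attainment.} An infimum equal to $+\infty$ is attained everywhere. If $m_N<\lambda$, then $m_N=\inf_{K_\lambda}E_N$ by \textbf{A2}. If $m<\lambda$, then $m=\inf_{K_\lambda}E$, because the first case and \textbf{A2} place every $\rho_{\lambda'}$ with $m<\lambda'\le\lambda$ in $K_\lambda$. Both objectives are lower semicontinuous by \textbf{A1} and the continuity of $F$, so (C1) applies.
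\end{proof}

\subsection{Comparison with Earlier Arguments}

The proof of the theorem is now complete. The table shows what replaces each ingredient of the proof in~\cite{SETY}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.15\textwidth}p{0.41\textwidth}p{0.33\textwidth}}
\hline
Step & Proof by $\Gamma$-convergence & Present proof\\
\hline
Data & Varadarajan's theorem, and a passage from weak to $W_2$ convergence & Inequality~\eqref{eq:round}\\
Upper bound & A recovery sequence at every $\rho\in\Omega$ & One competitor per level\\
Lower bound & The liminf inequality along every convergent sequence & One use of (C2) per level\\
Conclusion & The fundamental theorem of $\Gamma$-convergence & The definition of a limit\\
\hline
\end{tabular}
\end{center}

Two steps in the middle column need more than is written in~\cite{SETY}. Varadarajan's theorem gives weak convergence, whereas \textbf{A1} concerns $W_2$. The usual remedy adds convergence of second moments and the characterization of $W_2$ convergence in~\cite[Thm.~6.9]{Villani}. Also, almost sure $\Gamma$-convergence requires recovery sequences at all $\rho$ on a single event, whereas the null set in \textbf{A3} may vary with $\rho$. This can be repaired by passing to a countable dense subset of the epigraph of $E$. Our proof needs neither repair.

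The $\Gamma$-convergence route can itself be shortened by writing out the standard proof of the fundamental theorem. One then selects near-minimizers of $E_N$, passes to a subsequence realizing $\liminf m_N$, confines it to some $K_\lambda$, extracts a convergent subsequence, and applies \textbf{A1} at the limit. Here the single use of (C2) replaces all of these operations. It also yields~\eqref{eq:key}, which is a statement about each fixed $N$. If $K_\lambda$ is nonrandom, then so is $r$, and any tail bound for $W_2(\nu_N,\nu)$ controls the event $m_N\le\lambda$.

\subsection{Minimizers and the Particle Limit}

Separation also locates approximate minimizers. This is the familiar companion to convergence of optimal values; compare~\cite[Thm.~2.1]{Bernton}.

\begin{corollary}\label{cor:minimizers}
Assume \textbf{A1}--\textbf{A3}, and let $S$ be the set of minimizers of $E$ on $\Omega$. Almost surely, every sequence $\hat\rho_N\in\Omega$ with $\limsup_N E_N(\hat\rho_N)\le m$ satisfies $W_2(\hat\rho_N,S)\to0$. In particular, this holds for minimizers of $E_N$.
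\end{corollary}

\begin{proof}
Work on the event used in the proof of Theorem~\ref{thm:main}. If $m=+\infty$, then $S=\Omega$. Otherwise fix a rational $\Lambda>m$ and $\epsilon>0$. The compact set $B=\{\rho\in K_\Lambda:W_2(\rho,S)\ge\epsilon\}$ misses $S$. By (C1), there is $\lambda\in(m,\Lambda]$ with $E>\lambda$ on $B$. Applying (C2) to $F(B)\times\{\nu\}$ and $\{D\le\lambda\}$ shows that $E_N>\lambda$ on $B$ for all large $N$. Since eventually $E_N(\hat\rho_N)\le\lambda\le\Lambda$, we eventually have $\hat\rho_N\in K_\Lambda\setminus B$.
\end{proof}

The other two consistency statements of the source~\cite[Lem.~3.2 and Prop.~3.3]{SETY} concern the set $\cP^K_{\mathrm{em}}(\Theta)$ of measures $\frac1K\sum_{k=1}^K\delta_{\theta_k}$. Both follow from Lemma~\ref{lem:data}.

\begin{corollary}\label{cor:particles}
Let $J:\cP(\Theta)\to\RR$ be weakly continuous. Suppose that $\rho^*$ minimizes $J$ on $\cP(\Theta)$ and that $\rho^K$ minimizes $J$ on $\cP^K_{\mathrm{em}}(\Theta)$. Then $J(\rho^K)\to J(\rho^*)$. If a divergence $\mathsf d$ satisfies $\mathsf d(\rho,\rho^*)\le C|J(\rho)-J(\rho^*)|^\alpha$ for all $\rho$ and some $C,\alpha>0$, then also $\mathsf d(\rho^K,\rho^*)\to0$.
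\end{corollary}

\begin{proof}
Truncate the metric of $\Theta$ at $1$ and apply Lemma~\ref{lem:data} to $\rho^*$. One realization of the sample gives $\eta_K\in\cP^K_{\mathrm{em}}(\Theta)$ converging to $\rho^*$ in the resulting Wasserstein metric. Integrals of bounded Lipschitz functions then converge, so $\eta_K\to\rho^*$ weakly. Hence
\[
J(\rho^*)\le J(\rho^K)\le J(\eta_K)\to J(\rho^*).
\]
The last assertion follows by taking $\rho=\rho^K$ in the assumed inequality.
\end{proof}

\section{A Deconvolution Example}\label{sec:example}

If $D$ is a metric, then $|m_N-m|\le D(\nu_N,\nu)$. One might hope to prove Theorem~\ref{thm:main} from this bound, or in some other way that avoids Lemma~\ref{lem:data}. The next example shows that the bound can be useless, and that the theorem contains the lemma for every atomless law in $\cP_2(\RR^n)$.

\begin{proposition}\label{prop:example}
Let $\nu\in\cP_2(\RR^n)$ have no atoms, and let $r>0$. There are a model of the form~\eqref{eq:model}, a domain $\Omega$, and a metric $D$ satisfying \textbf{A1}--\textbf{A3} such that $D(\nu_N,\nu)=2$ for every $N$, and
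\[
m=2,\qquad
m_N=\begin{cases}1,& W_2(\nu_N,\nu)\ge r,\\ 2,& W_2(\nu_N,\nu)<r.\end{cases}
\]
\end{proposition}

\begin{proof}
Take $\Theta=Y=\RR^n$ and $T(\theta,\omega)=\theta+\omega_n$, with $n\sigma^2>\int|y|^2\,d\nu$. Then $F$ is convolution with a Gaussian, which is injective because the Gaussian characteristic function never vanishes. Every $F(\rho)$ has a density and second moment at least $n\sigma^2$. Thus neither $\nu$ nor any $\nu_N$ lies in the range of $F$.

Let $\Omega$ be the set of probability measures on the closed unit ball. It is $W_2$-compact, so \textbf{A2} holds. The map $h(y)=y/(1+|y|)$ is a Lipschitz injection into that ball. Hence $\eta\mapsto F(h_\#\eta)$ is continuous, and
\[
G=\big\{(F(h_\#\eta),\eta):\ \eta\in\cP_2(\RR^n),\ W_2(\eta,\nu)\ge r\big\}
\]
is closed. Set $D(\mu,\mu)=0$. For $\mu\ne\eta$, set $D(\mu,\eta)=1$ if $(\mu,\eta)$ or $(\eta,\mu)$ belongs to $G$, and $D(\mu,\eta)=2$ otherwise. This is a metric, since it is symmetric and its off-diagonal values lie in $[1,2]$. Its sublevel sets are closed, so \textbf{A1} holds.

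As $\nu$ and $\nu_N$ are distinct and outside the range of $F$, we have $D(\nu_N,\nu)=2$ and $E\equiv2$. Likewise, $E_N(\rho)=1$ if $\rho=h_\#\nu_N$ and $W_2(\nu_N,\nu)\ge r$, and $E_N(\rho)=2$ otherwise. This gives the stated values of $m$ and $m_N$. Almost surely the samples are distinct, so $h_\#\nu_N$ has exactly $N$ atoms. A given $\rho$ then equals $h_\#\nu_N$ for at most one $N$, which proves \textbf{A3}.
\end{proof}

In this example, $m_N\to m$ says precisely that $W_2(\nu_N,\nu)<r$ for all large $N$. Since $r$ is arbitrary, any proof of Theorem~\ref{thm:main} also establishes $W_2(\nu_N,\nu)\to0$ for these laws.

\section{Conclusion and Discussion}\label{sec:conclusion}

Large-data consistency of the DTO scheme rests on two estimates. Inequality~\eqref{eq:round} controls the Wasserstein error of the data by finitely many sample averages. Implication~\eqref{eq:key} shows that a small error keeps the empirical objective above any fixed level below the population minimum.

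The proof also shows where each hypothesis enters. The lower bound uses \textbf{A1} and \textbf{A2}, and the upper bound uses \textbf{A3} at countably many fixed competitors. The imaging model enters only through the continuity of $F$, so the result holds equally for nonlinear random forward maps with that property. The radius $r$ comes from compactness and is not explicit. Convergence rates require quantitative information about $D$ and $F$, such as the local stability conditions in~\cite[Sec.~4]{SETY}, which we have not considered here.

\end{document}
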